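\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\sE}{\mathbb{E}}
\newcommand{\fB}{\mathcal{B}}
\newcommand{\fR}{\mathcal{R}}
\newcommand{\fW}{\mathcal{W}}

\begin{document}
\begin{frontmatter}

\title{On the Uniform Approximation of Symmetric Korobov Functions:\\
A Blessing of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symmetric Korobov functions admit dimension-free approximation in the energy
norm. We ask how many of their values are needed to recover them at every
point of the cube. For mixed derivatives in $L^p$, $2\le p\le\infty$, we prove
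that the optimal normalized error from $m$ values in dimension $d$ is
\[
e^{-\Theta(m)}+m^{o(1)}\min\bigl\{d^{-1/4}m^{-3/2},\ d^{-1/(2p)}m^{-2+1/p}\bigr\},
\]
uniformly in $d$, and that general linear measurements obey the same law.
Thus the univariate rate is essentially attained in all dimensions, and
$\Theta(\log(1/\varepsilon))$ values give accuracy $\varepsilon$ once
$d\ge\varepsilon^{-4}$. In fact, an explicit formula recovers the function
from its restriction to the diagonal, with error of exact order $d^{-1/4}$.
The upper bound is realized by symmetric squared ReLU networks with
$\mathcal O(d(m+\log^2d))$ parameters.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the uniform approximation of functions that are invariant
under permutations of their $d$ variables. Energies of identical particles are
typical examples, and one would like an approximate energy to be accurate at
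every configuration. Lu, Mao, Xu and Yang \cite{LMXY} introduced the symmetric
Korobov spaces $X^{2,p}_{\rm sym}$ for $2\le p\le\infty$ and analyzed the case
$p=2$ in the energy norm. They showed that symmetrization reduces an
energy-based sparse grid to a size independent of $d$. Their networks achieve
the rate $m^{-1}$ with no exponential prefactor, although the construction has
a minimal size of order $2^{d}$. We ask what happens in the uniform norm:
\emph{how many values determine a symmetric Korobov function everywhere, and
how does this number depend on $d$?} Functions of unit Korobov semi-norm are
exponentially small, so we measure errors relative to the largest uniform norm
in the class. The answer is that the problem becomes easier in high dimension.
Accuracy $\varepsilon$ costs a power of $1/\varepsilon$ when $d=1$, but only
$\log(1/\varepsilon)$ when $d\ge\varepsilon^{-4}$.

Without symmetry, the sparse grid and network bounds in
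\cite{BG,MD,BB,YF} contain powers of $\log m$ that grow with $d$. For mixed
H\"older--Zygmund classes, these powers were recently shown to be necessary in
the uniform norm, even for general linear measurements \cite{KPU}. With
symmetry, the closest result besides \cite{LMXY} is due to Weimar \cite{W12}.
He characterized strong polynomial tractability of symmetric tensor product
problems between Hilbert spaces, using general linear functionals and the
singular value decomposition. That tool is unavailable in the uniform norm.
For function values, symmetry has been studied in the integration of periodic
functions \cite{NSW,W14}, where it does not always give bounds independent of
$d$; see also \cite[Example 8.13]{KU}. Bachmayr, Dusson, Ortner and Thomas
\cite{BDOT} obtained uniform bounds for symmetric polynomials under an
analyticity-type assumption. To our knowledge, no dimension-free bound on the
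normalized uniform error was known for $X^{2,p}_{\rm sym}$. We obtain upper
and lower bounds that exhibit the joint dependence on $m$ and $d$.

\subsection{Notations}

\textbf{1}. We write $\Omega=[0,1]^d$, fix $2\le p\le\infty$, and let
$q\in[1,2]$ be the conjugate exponent. A point $\vx\in\Omega$ is identified
with $\vt\in[-1,1]^d$ through $t_j=2x_j-1$, and $|\vt|$ is the Euclidean norm.

\textbf{2}. The letters $c,C$ denote positive absolute constants, which may
change from line to line. Constants $C_\eta$ may depend on $\eta$, on $p$, and
on an auxiliary exponent $a$ that will be chosen in terms of $\eta$ and $p$.
No constant depends on $m$ or $d$.

\textbf{3}. A squared ReLU network is a layered feedforward network with
activation $\sigma_2(x)=\max\{x,0\}^2$. Its depth is the number of hidden
layers.

\subsection{Structure of the paper}

Section~\ref{sec:main} states the results. Section~\ref{sec:kernel} represents
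point evaluations by kernels and approximates these kernels in one variable.
Section~\ref{sec:sym} combines the univariate approximations into a symmetric
sparse grid. Sections~\ref{sec:p1}--\ref{sec:p3} prove
Theorems~\ref{thm:main}--\ref{thm:nn}. The appendices contain an elementary
inequality and two examples.

\section{Set-up and main results}\label{sec:main}

\begin{definition}[Symmetric Korobov space \cite{BG,LMXY}]
The space $X^{2,p}(\Omega)$ consists of the functions that vanish on
$\partial\Omega$ and satisfy $D^{\boldsymbol k}f\in L^p(\Omega)$ whenever
$\max_jk_j\le2$. Its permutation-invariant elements form
$X^{2,p}_{\rm sym}(\Omega)$. We put
$|f|_{2,p}=\|\partial_1^2\cdots\partial_d^2f\|_{L^p(\Omega)}$.
\end{definition}

We work with the ball
\[
\fB_d=\bigl\{f\in X^{2,p}_{\rm sym}(\Omega):\Lambda^d|f|_{2,p}\le1\bigr\},
\qquad \Lambda=\tfrac14(q+1)^{-1/q}.
\]
By Lemma~\ref{lem:kernel} below, $\max_{f\in\fB_d}\|f\|_{L^\infty}=1$, so
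errors on $\fB_d$ are normalized errors. Absolute bounds follow on multiplying
by $\Lambda^d|f|_{2,p}$, where $\Lambda=48^{-1/2}$ for $p=2$ and $\Lambda=1/8$
for $p=\infty$.

\paragraph{\textbf{Recovery}}
The optimal error of a linear sampling rule is
\[
e^{\rm std}(m,d)=\inf_{\vx^{(i)}\in\Omega,\ \psi_i\in C(\Omega)}\
\sup_{f\in\fB_d}\Bigl\|f-\sum_{i=1}^mf(\vx^{(i)})\psi_i\Bigr\|_{L^\infty}.
\]
Let $e^{\rm all}(m,d)$ be the corresponding infimum over all deterministic
methods that use $m$ continuous linear functionals, with adaptive choices and
nonlinear reconstruction allowed. Set
\[
\fR(m,d)=\min\bigl\{d^{-1/4}m^{-3/2},\ d^{-1/(2p)}m^{-2+1/p}\bigr\}.
\]

\begin{theorem}[Uniform recovery]\label{thm:main}
For every $\eta>0$ and all $m,d\ge1$,
\[
c\,e^{-Cm}+\frac{c\,\fR(m,d)}{(\log 2m)^{1-2/p}}
\ \le\ e^{\rm all}(m,d)\ \le\ e^{\rm std}(m,d)\ \le\
Ce^{-cm}+C_\eta m^{\eta}\,\fR(m,d).
\]
\end{theorem}

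There are three regimes. The error decays exponentially until $m$ is of order
$\log d$. It then behaves like $d^{-1/4}m^{-3/2}$, whatever the value of $p$.
From $m=\sqrt d$ on, it has the univariate exponent $2-1/p$. In particular,
\[
\sup_{d\ge1}e^{\rm std}(m,d)\le C_\eta m^{-2+1/p+\eta},
\]
and for small $\varepsilon$ and $d\ge\varepsilon^{-4}$ the number of values
needed for accuracy $\varepsilon$ is of order $\log(1/\varepsilon)$. We do not
determine the exact size of the factor $m^{o(1)}$ or the constant in the
exponential.

For gradients, which are the objects learned in \cite{LMXY}, the univariate
order holds without any loss.

\begin{corollary}\label{cor:grad}
For all $m,d\ge1$ there is a set of at most $m$ points such that any
$f,\tilde f\in\fB_d$ that agree on it satisfy
$\max_j\|\partial_jf-\partial_j\tilde f\|_{L^\infty}\le C_pm^{-1+1/p}$, where
$C_p$ depends only on $p$.
\end{corollary}

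\begin{remark}\label{rem:neg}
Symmetry is essential. If it is dropped and $p=2$, then
$\frac12\binom dk$ linear functionals leave an error of at least
$2^{-1/2}(3/16)^k$, which excludes every bound of the form $Cd^Cm^{-c}$.
A new grid is needed as well. For $p=\infty$, the symmetric sparse grid
interpolant of \cite{LMXY} has worst-case error at least $1/4$ on $\fB_d$
unless it uses $2^{\sqrt d/2-1}$ or more basis functions. Both claims are
proved in \ref{app:neg}.
\end{remark}

\paragraph{\textbf{Reduction to the diagonal}}
The exponential regime reflects a structural property of the class. Define
\begin{equation}\label{eq:u}
u(t)=\frac{q+1}{q}(1-|t|)-\frac1q(1-|t|)^{q+1},\qquad |t|\le1.
\end{equation}
For $p=\infty$ this is $1-t^2$.

\begin{theorem}\label{thm:diag}
Let $d\ge2$ and $\bar x=(x_1+\dots+x_d)/d$. Then
\[
c\,d^{-1/4}\le\sup_{f\in\fB_d}\ \sup_{\vx\in(0,1)^d}
\Bigl|f(\vx)-f(\bar x,\dots,\bar x)\prod_{j=1}^d\frac{u(2x_j-1)}{u(2\bar x-1)}\Bigr|
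\le C\,d^{-1/4}.
\]
\end{theorem}

Thus every $f\in\fB_d$ is uniformly close to a fixed product multiplied by a
function of the single variable $\bar x$.

\paragraph{\textbf{Approximation by networks}}
The rate of Theorem~\ref{thm:main} is achieved with no exponential threshold
on the network size.

\begin{theorem}\label{thm:nn}
Let $\eta>0$, $m,d\ge1$ and $f\in\fB_d$. There is a permutation-invariant
squared ReLU network $\mathcal N$, of depth at most $C_\eta\log(2dm)$ and with
at most $C_\eta d(m+\log^2d)$ nonzero parameters, such that
\[
\|f-\mathcal N\|_{L^\infty}\le Ce^{-cm}+C_\eta m^\eta\,\fR(m,d).
\]
Only the output layer depends on $f$, and it does so through $m$ linear
functionals.
\end{theorem}

No bound on the magnitude of the weights is claimed. Likewise,
Theorem~\ref{thm:main} concerns exact data.

The upper bounds use a construction of Smolyak type \cite{S}, with $u$ in place
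of the coarsest hat function. The univariate grids are graded, as in
\cite{N}, but here the grading is directed at the scale $|t|\approx d^{-1/2}$.
As in \cite{LMXY,BDOT,W12}, symmetry reduces the size of the grid to a
partition count. Symmetry also enters a second time: it shrinks every fine
component of the kernel by a power of $d$ (Lemma~\ref{lem:gain}). We estimate
the truncation error by analytic continuation, a device familiar from
parametric PDEs \cite{CDS}.

\section{Kernel representation and graded grids}\label{sec:kernel}

Let $\nu$ be the probability measure $\frac{q+1}2(1-|y|)^q\,dy$ on $[-1,1]$.
The expectation $\sE$, the norms $\|\cdot\|_a$ and the pairing
$\langle g,h\rangle=\sE[gh]$ refer to $\nu$ or to its tensor powers. For
univariate functions, real or complex, let
\[
(h_1\odot\dots\odot h_d)(\vy)=\frac1{d!}\sum_{\pi\in S_d}\prod_{j=1}^dh_j(y_{\pi(j)}).
\]
This product is symmetric and multilinear in its factors, and its $L^a$ norm
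is at most $\prod_j\|h_j\|_a$.

Put $s(y)=\operatorname{sgn}y$. For $0\le t\le1$ let
\[
r_t(y)=\frac{2(t-y)}{1-y}\,\mathbf 1_{\{0<y<t\}},\qquad r_{-t}(y)=r_t(-y).
\]
For $|t|\le1$ and $\vt\in[-1,1]^d$ define
\[
\kappa_t=1+ts-r_t,\qquad K_{\vt}=\kappa_{t_1}\odot\dots\odot\kappa_{t_d}.
\]
Since $0\le r_t\le2|t|$ and the support of $r_t$ has measure at most
$\frac32|t|$,
\begin{equation}\label{eq:r}
|\kappa_t-1|\le|t|,\qquad
\|r_t\|_\alpha\le C|t|^{1+1/\alpha}\quad(1\le\alpha\le2).
\end{equation}

\begin{lemma}\label{lem:kernel}
The formula $f(\vx)=\langle g,K_{\vt}\rangle$ is a bijection between symmetric
$g\in L^p(\nu^{\otimes d})$ and $f\in X^{2,p}_{\rm sym}(\Omega)$, with
$\|g\|_p=\Lambda^d|f|_{2,p}$. Moreover, $\sE\kappa_t=u(t)$, the function $u$
is concave and nonnegative, and
\begin{equation}\label{eq:basic}
1-\tfrac32t^2\le u(t)\le1-t^2,\qquad \|\kappa_t\|_2^2\le1-t^2.
\end{equation}
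Consequently $\max_{f\in\fB_d}\|f\|_{L^\infty}=1$.
\end{lemma}

\begin{proof}
The Dirichlet Green function of $-d^2/dt^2$ on $[-1,1]$ is
\[
\tfrac12(1+\min\{t,y\})(1-\max\{t,y\})=\tfrac12(1-|y|)\,\kappa_t(y).
\]
Hence $F\in W^{2,p}(-1,1)$ with $F(\pm1)=0$ satisfies
\begin{equation}\label{eq:green}
F(t)=\langle g,\kappa_t\rangle,\qquad
g(y)=-\frac{F''(y)}{(q+1)(1-|y|)^{q-1}}.
\end{equation}
Here $\|g\|_p=(q+1)^{-1/q}\|F''\|_{L^p(dy/2)}$, and every $g\in L^p(\nu)$
arises in this way. The substitution $t=2x-1$ contributes the factor $1/4$ in
$\Lambda$. Applying \eqref{eq:green} in each variable gives a bijection from
$L^p(\nu^{\otimes d})$ onto $X^{2,p}(\Omega)$ with kernel
$\bigotimes_j\kappa_{t_j}$. It commutes with permutations, and for symmetric
$g$ the kernel may be symmetrized.

Next,
\[
1-\sE\kappa_t=\sE r_t=(q+1)t^2\int_0^1(1-w)(1-|t|w)^{q-1}\,dw .
\]
This equals $1-u(t)$. The integral lies between $1/(q+1)$ and $1/2$, which
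gives the bounds on $u$. Also $u''=-(q+1)(1-|t|)^{q-1}$ and $u(\pm1)=0$. By
\eqref{eq:r},
$\|\kappa_t\|_2^2=\|\kappa_t-1\|_2^2+2u(t)-1\le1-t^2$. Thus
$\|K_{\vt}\|_q\le1$, and the choice $g=1$, $\vt=\boldsymbol0$ gives the value
$1$.
\end{proof}

Until the end of Section~\ref{sec:sym}, fix $a\in[q,2]$ with $a>1$, and put
\[
\beta=1+\frac1a,\qquad A=\frac{a+1}{a-1}\ge3.
\]
The closeness of $|t|$ to one of the two scales $1$ and $d^{-1/2}$ is measured
by
\[
\theta(t)=\max\Bigl\{|t|,\ \min\Bigl\{\sqrt d\,|t|,\frac1{\sqrt d\,|t|}\Bigr\}\Bigr\}\le1 .
\]
Let $\delta(t)=|t|\,\theta(t)^{-1/A}$ and $\delta(0)=0$. Since
$a\beta(1-1/A)=\beta(1+1/A)=2$ and $\frac32(1-1/A)\ge1$, the two lower bounds
on $\theta$ give
\begin{equation}\label{eq:delta}
\delta(t)^{3/2}\le|t|\le\delta(t),\qquad \delta(t)^{a\beta}\le t^2,\qquad
\delta(t)^\beta\le d^{-\beta/2}(1+dt^2).
\end{equation}

With $\chi(w)=w(2-w)$, define for $n\ge1$
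\[
\mathcal T_n=\bigl\{\pm\chi\bigl(2^{-k}(1+i2^{-n})\bigr):k\ge1,\ 0\le i\le2^n\bigr\},
\qquad
Z_n=\{\zeta\in\mathcal T_n:\theta(\zeta)\ge2^{-An-1}\}.
\]
Both families are nested. The condition on $\theta$ confines $|\zeta|$ to
$\mathcal O(An)$ intervals of the form $[2^{-k},2^{1-k}]$. As
$w\le\chi(w)\le2w$, it follows that
\begin{equation}\label{eq:Z}
|Z_n|\le CAn2^n .
\end{equation}
Let $\phi_{n,\zeta}$ be the nodal hat functions of the mesh $\mathcal T_n$,
and set
\[
r_t^{(n)}=\sum_{\zeta\in Z_n}\phi_{n,\zeta}(t)\,r_\zeta .
\]

\begin{lemma}\label{lem:mesh}
For $1\le\alpha\le2$ and $|t|\le1$,
$\ \|r_t-r_t^{(n)}\|_\alpha\le C\,(2^{-n}\delta(t))^{1+1/\alpha}$.
\end{lemma}

\begin{proof}
We may assume $t>0$. Let $[\zeta,\zeta']=[\chi(w),\chi(w+\ell)]$ be a cell of
$\mathcal T_n$ containing $t$. Then $\ell\le2^{-n}w\le2^{-n}t$ and
$\zeta'\le2\zeta$. If $\theta(t)<2^{-An}$, then $t\le2^{-n}\delta(t)$, and the
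claim follows from \eqref{eq:r} applied to $t,\zeta,\zeta'$.

Otherwise $\zeta,\zeta'\in Z_n$, because $\theta$ varies by a factor of at
most $2$ on the cell. So $r^{(n)}_t$ is the linear interpolant of $r_t$ in
$t$. The interpolation error vanishes for $y\notin[\zeta,\zeta']$. Inside the
cell it is at most $2(\zeta'-y)/(1-y)\le2h/(1-\zeta)$, where $h=\zeta'-\zeta$.
The cell has measure at most $\frac32h(1-\zeta)$. Using $h\le2\ell(1-w)$ and
$1-\zeta=(1-w)^2$, we get
\[
\|r_t-r_t^{(n)}\|_\alpha^\alpha\le Ch^{\alpha+1}(1-\zeta)^{1-\alpha}
\le C\ell^{\alpha+1}(1-w)^{3-\alpha}\le C(2^{-n}t)^{\alpha+1}.\qedhere
\]
\end{proof}

\section{Symmetric sparse grid approximation in the uniform norm}\label{sec:sym}

To keep products of $d$ factors bounded, we need each factor to have norm at
most one. The next lemma, proved in \ref{app:ineq}, says how far the kernels
can be perturbed. Put $\Gamma(t)=(1-u(t)^2-t^2/2)^{1/2}$, and note that
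$\Gamma(t)^2\ge t^2/2$.

\begin{lemma}\label{lem:contr}
There is an absolute constant $C_0\ge1$ such that, for all complex mean-zero
functions $b,v$ with $\|b\|_2\le\Gamma(t)$,
\[
\|u(t)+b+v\|_a^a\le1-t^2/8+C_0\|v\|_a^a .
\]
\end{lemma}

Let $\fW_t$ be the set of sums $b+v$ of complex mean-zero functions with
\[
\|b\|_2\le0.95\,\Gamma(t),\qquad \|v\|_a\le\delta(t)^\beta/(40C_0).
\]
Take $w=b+v\in\fW_t$, $|\lambda|\le1.05$ and a mean-zero function $\rho$. By
\eqref{eq:delta}, $C_0\|\lambda v+\rho\|_a^a\le t^2/16+2C_0\|\rho\|_a^a$.
Lemma~\ref{lem:contr} therefore gives
\begin{equation}\label{eq:contr}
\|u(t)+\lambda w+\rho\|_a\le\exp\bigl(-t^2/32+2C_0\|\rho\|_a^a\bigr).
\end{equation}

The following estimate is the source of the gain in $d$. For $a=2$ it is a
version of the usual bound for bosonic creation operators. Han and Niles-Weed
\cite[Theorem 1.6]{HN} prove a related bound of order $d^{-1/2}$ for changing
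one factor of a permutation mixture. We need complex factors, exponents below
$2$, and Gaussian decay in $\vt$.

\begin{lemma}\label{lem:gain}
Let $F_l=u(t_l)+w_l$ with $w_l\in\fW_{t_l}$ for $1\le l<d$, and let
$\sE\rho=0$. Then
\[
\|\rho\odot F_1\odot\dots\odot F_{d-1}\|_a\le
Cd^{1/a-1}\|\rho\|_a\exp\Bigl(-\frac1{32}\sum_{l<d}t_l^2\Bigr).
\]
\end{lemma}

\begin{proof}
Assume $\rho\ne0$, and write $E$ for the exponential factor. Consider the
polynomials
\[
H(\omega)=(1+\omega\rho)\odot\bigodot_{l<d}\bigl(F_l+\omega u(t_l)\rho\bigr),
\qquad
J(\lambda)=\rho\odot\bigodot_{l<d}\bigl(u(t_l)+\lambda w_l\bigr).
\]
By the product rule and the symmetry of $\odot$,
\[
H'(0)+J'(1)=\rho\odot\bigodot_{l}F_l+
\sum_{l}\rho\odot\bigl(u(t_l)+w_l\bigr)\odot\bigodot_{i\ne l}F_i
=d\;\rho\odot\bigodot_lF_l .
\]
By \eqref{eq:contr}, $\|H(\omega)\|_a\le e^{2C_0}E$ on the circle
$|\omega|=d^{-1/a}\|\rho\|_a^{-1}$, and $\|J(\lambda)\|_a\le\|\rho\|_aE$ for
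$|\lambda|\le1.05$. Cauchy's estimate gives
$\|H'(0)\|_a\le Cd^{1/a}\|\rho\|_aE$ and $\|J'(1)\|_a\le20\|\rho\|_aE$.
\end{proof}

We now attach a power of a complex variable $z$ to each level. Fix
$\eta\in(0,1)$ and put $R=2^{(\beta-\eta)/40}\in(1,1.05)$. A bar over $r$
denotes subtraction of the mean, so that $\kappa_t=u(t)+ts-\bar r_t$. For an
integer $n_0\ge1$, let
\[
b_t=ts-\bar r_t^{(n_0)},\qquad
v_t(z)=-\sum_{n>n_0}z^{40n}\bigl(\bar r_t^{(n)}-\bar r_t^{(n-1)}\bigr),
\]
\[
\kappa_t(z)=u(t)+zb_t+v_t(z),\qquad \kappa_t^\circ(z)=u(t)(1+zts).
\]
Then $\kappa_t(1)=\kappa_t$. Hence $K_{\vt}=\Psi_{\vt}(1)+\Phi_{\vt}(1)$, where
the coarse and fine parts are
\[
\Psi_{\vt}(z)=\bigodot_{j=1}^d\kappa^\circ_{t_j}(z),\qquad
\Phi_{\vt}(z)=\bigodot_{j=1}^d\kappa_{t_j}(z)-\Psi_{\vt}(z).
\]

\begin{proposition}\label{prop:analytic}
One can choose $n_0$, depending only on $\eta$, such that
$\|\kappa^\circ_t(z)\|_a\le1$ for $|z|\le1.05$, and
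\[
\|\kappa_t(z)\|_a\le1,\qquad \|\Phi_{\vt}(z)\|_a\le Cd^{-(1-1/a)/2}
\qquad\text{for }|z|\le R .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:basic}, both $\|ts-\bar r_t\|_2^2$ and $\|u(t)ts\|_2^2$ are at
most $1-u(t)^2-t^2$. Since $1-u(t)^2\le3t^2$, this is at most
$\frac45\Gamma(t)^2$. For $|z|\le R$, Lemma~\ref{lem:mesh} and
\eqref{eq:delta} show that the series for $v_t(z)$ converges absolutely in
$L^a$, and that
\[
\|\bar r_t-\bar r_t^{(n_0)}\|_2\le C2^{-3n_0/2}\,\Gamma(t),\qquad
\|v_t(z)\|_a\le C\delta(t)^\beta\sum_{n>n_0}2^{-\eta n}.
\]
As $\sqrt{4/5}<0.9$, a large $n_0$ ensures $\|b_t\|_2\le0.9\,\Gamma(t)$ and
$\|v_t(z)\|_a\le\delta(t)^\beta/(40C_0)$. Thus $\kappa_t(z)$ and
$\kappa_t^\circ(z)$ lie in $u(t)+\fW_t$ on the stated discs, and
\eqref{eq:contr} bounds their norms by one. Moreover, by \eqref{eq:r},
\eqref{eq:basic} and \eqref{eq:delta},
\[
\|\kappa_t(z)-\kappa_t^\circ(z)\|_a
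=\bigl\|z(1-u(t))ts-z\bar r_t^{(n_0)}+v_t(z)\bigr\|_a
\le C\delta(t)^\beta\le Cd^{-\beta/2}(1+dt^2).
\]
This difference has mean zero. Write $\Phi_{\vt}(z)$ as a telescoping sum,
changing one factor at a time, and apply Lemma~\ref{lem:gain} to each term.
We obtain
\[
\|\Phi_{\vt}(z)\|_a\le Cd^{1/a-1-\beta/2}\,e^{-|\vt|^2/32}\sum_{j=1}^d(1+dt_j^2)
=Cd^{1/a-\beta/2}(1+|\vt|^2)e^{-|\vt|^2/32}.
\]
Since $1/a-\beta/2=-(1-1/a)/2$, the proposition follows.
\end{proof}

Next we count the terms in the Taylor coefficients. Call $s$ and the functions
$\kappa_\zeta$, $\zeta\in\bigcup_nZ_n$, \emph{generators}. Give degree $1$ to
$s$ and to $\kappa_\zeta$ for $\zeta\in Z_{n_0}$. Give degree $40n$ to
$\kappa_\zeta$ for $\zeta\in Z_n\setminus Z_{n-1}$, $n>n_0$. Because
$\bar r_\zeta=u(\zeta)+\zeta s-\kappa_\zeta$, the coefficient of $z^i$ in
$\kappa_t(z)$ is a combination of $1$ and generators of degree at most $i$.

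For each generator $\gamma$ take an indeterminate $X_\gamma$ of the same
degree, and let $z$ have degree $1$. Replacing every term $z^i\gamma$ of
$\kappa_t(z)$ by $z^{i-\deg\gamma}X_\gamma$ gives a formal series $P_t$ with
real coefficients. For a monomial $\mu$ with at most $d$ factors $X_\gamma$,
let $E_\mu$ be the $\odot$-product of the corresponding generators, completed
to $d$ factors by copies of $1$. Let $T_k$ denote the sum of the Taylor
coefficients of order at most $k$, and let $[\mu]$ extract the coefficient of
$\mu$. Multilinearity gives
\begin{equation}\label{eq:expand}
T_k\bigodot_j\kappa_{t_j}(\cdot)=\sum_{\deg\mu\le k}\Bigl([\mu]\prod_jP_{t_j}\Bigr)E_\mu,
\qquad
T_k\Psi_{\vt}=\sum_{i\le k}\Bigl([X_s^i]\prod_ju(t_j)(1+t_jX_s)\Bigr)E_{X_s^i}.
\end{equation}
Monomials with more than $d$ factors $X_\gamma$ do not occur and are omitted.

\begin{lemma}\label{lem:count}
The number of pairs of monomials with $\deg\mu+\deg\mu'\le k$ is at most
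$C_*2^{(1+\eta)k/40}$, where $C_*$ depends only on $a$ and $\eta$.
\end{lemma}

\begin{proof}
We use Rankin's trick. With $x=2^{-(1+\eta)/40}$, the number is at most
$x^{-k}(1-x)^{-2}\prod_\gamma(1-x^{\deg\gamma})^{-2}$. By \eqref{eq:Z},
$\sum_\gamma x^{\deg\gamma}\le1+|Z_{n_0}|+CA\sum_nn2^{-\eta n}\le C_\eta$.
Each term of this sum is at most $x<1$, so the product is bounded
independently of $d$.
\end{proof}

Given $m$, let $k'=\lceil m/2\rceil-1$, and let $k\ge0$ be maximal with
$C_*2^{(1+\eta)k/40}\le m/2$. If there is no such $k$, then $m\le2C_*$, and we
set $k=-1$, $T_{-1}=0$. Define
\begin{equation}\label{eq:Ktilde}
\widetilde K_{\vt}=T_{k'}\Psi_{\vt}+T_k\Phi_{\vt}.
\end{equation}

\begin{corollary}\label{cor:kernel}
There is a set $\mathcal M$ of at most $m$ monomials, closed under taking
divisors, such that $\widetilde K_{\vt}=\sum_{\mu\in\mathcal M}c_\mu(\vt)E_\mu$
with continuous coefficients $c_\mu$. Furthermore,
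\[
\sup_{\vt}\|K_{\vt}-\widetilde K_{\vt}\|_q\le
Ce^{-cm}+C_\eta\,d^{-(1-1/a)/2}\,m^{-1-1/a+3\eta}.
\]
\end{corollary}

\begin{proof}
Take the monomials of degree at most $k$ together with $X_s^i$, $0\le i\le k'$.
Lemma~\ref{lem:count} bounds their number by $m$. By Cauchy's estimate and
Proposition~\ref{prop:analytic}, the error in $L^a$, hence in $L^q$, is at most
$20\cdot1.05^{-k'}+Cd^{-(1-1/a)/2}R^{-k}$. Finally,
$R^{-k}\le C_\eta m^{-(\beta-\eta)/(1+\eta)}\le C_\eta m^{-\beta+3\eta}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

\subsection{The upper bound}

Let $f\in\fB_d$ correspond to $g$. We approximate $f(\vx)$ by
\begin{equation}\label{eq:approx}
\langle g,\widetilde K_{\vt}\rangle=\sum_{\mu\in\mathcal M}c_\mu(\vt)\langle g,E_\mu\rangle .
\end{equation}
Corollary~\ref{cor:kernel} bounds the error. If $m\le\sqrt d$, take $a=2$. If
$m>\sqrt d$, take $a=q$ when $p<\infty$, and $a=1/(1-\eta)$ with $\eta\le1/2$
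when $p=\infty$. After renaming $\eta$, each case gives the bound
$Ce^{-cm}+C_\eta m^\eta\fR(m,d)$.

It remains to pass to function values. By \eqref{eq:r},
\[
s_\epsilon:=(\kappa_\epsilon-\kappa_0)/\epsilon=s-r_\epsilon/\epsilon
\longrightarrow s\quad\text{in }L^q\text{ as }\epsilon\downarrow0 .
\]
So replacing $s$ by $s_\epsilon$ in every $E_\mu$ changes \eqref{eq:approx} by
an amount that tends to zero, uniformly in $f\in\fB_d$ and $\vt$. Associate
with $\mu$ the point $\vt^\mu$ that has a coordinate $\zeta$ for each factor
$X_{\kappa_\zeta}$, a coordinate $\epsilon$ for each factor $X_s$, and zeros
elsewhere. Since $\kappa_0=1$, the modified $E_\mu$ is a linear combination of
the kernels $K_{\vt^{\mu'}}$ with $\mu'$ dividing $\mu$. The modified formula
is therefore a linear rule in the values of $f$ at the at most $m$ points
$\vt^\mu$, $\mu\in\mathcal M$. This proves the upper bound.

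\subsection{The lower bound}

Fix $m$ continuous linear functionals. Let $\varepsilon$ be the supremum of
$\|f\|_{L^\infty}$ over the $f\in\fB_d$ that they annihilate. It suffices to
bound $\varepsilon$ from below. Indeed, for any method we may take the
functionals that it selects when all answers are zero, and it cannot
distinguish such an $f$ from $-f$.

The first bound uses a projection argument of the kind applied to widths of
random vectors by Malykhin and Ryutin \cite{MR}, following Gluskin.

\begin{proposition}\label{prop:alg}
We have $\varepsilon\ge c\,\fR(m,d)(\log2m)^{-(1-2/p)}$.
\end{proposition}

\begin{proof}
\emph{Test functions.}
Let $N=2m$, $h=1/(8N\sqrt d)$ and $\tau_i=(2i-1)h$ for $1\le i\le N$. Let
$B(w)$ equal $1-2w^2$ for $|w|\le\frac12$, equal $2(1-|w|)^2$ for
$\frac12\le|w|\le1$, and vanish elsewhere. Put $B_i(t)=h^2B((t-\tau_i)/h)$. By
\eqref{eq:green}, $B_i(t)=\langle\varphi_i,\kappa_t\rangle$, where
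$|\varphi_i|\le3$ and the $\varphi_i$ live on the disjoint intervals
$(\tau_i-h,\tau_i+h)\subset[0,\frac14d^{-1/2}]$. Also
$\sE\varphi_i=B_i(0)=0$. The symmetric functions
$S_i(\vy)=\sum_j\varphi_i(y_j)$ satisfy
\begin{equation}\label{eq:S}
\langle S_i,K_{\vt}\rangle=\sum_{j=1}^dB_i(t_j)\prod_{l\ne j}u(t_l).
\end{equation}

\emph{Test kernels.}
Let $\hat\kappa_i=c_i(\kappa_{\tau_i-h}+\kappa_{\tau_i+h})/2$, with
$c_i=1+\mathcal O(h^2)$ chosen so that $\sE\hat\kappa_i=u(\tau_i)$. Put
$D_i=\kappa_{\tau_i}^{\otimes d}-\hat\kappa_i^{\otimes d}$. The second term is
$c_i^d\le C$ times an average of kernels $K_{\vt}$ with all
$t_j\in\{\tau_i\pm h\}$. Hence, if $f$ corresponds to $g$,
\begin{equation}\label{eq:D}
|\langle g,D_i\rangle|\le C\|f\|_{L^\infty},\qquad
\langle S_l,D_i\rangle=\mathbf 1_{\{l=i\}}\,dh^2u(\tau_i)^{d-1}.
\end{equation}
Here $u(\tau_i)^{d-1}\ge1/2$. The second difference
$\kappa_{\tau_i-h}-2\kappa_{\tau_i}+\kappa_{\tau_i+h}$ is bounded by $Ch$ and
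supported on an interval of length $2h$. So the mean-zero functions
$v=\kappa_{\tau_i}-u(\tau_i)$ and $\hat v=\hat\kappa_i-u(\tau_i)$ satisfy
$\|v-\hat v\|_2^2\le Ch^3$ and $\|v\|_2^2,\|\hat v\|_2^2\le C/d$. By
orthogonality,
\begin{equation}\label{eq:D2}
\|D_i\|_2^2\le\sum_{k\ge1}\binom dk\|v^{\otimes k}-\hat v^{\otimes k}\|_2^2
\le\sum_{k\ge1}\frac{d^k}{k!}\,k^2\Bigl(\frac Cd\Bigr)^{k-1}Ch^3\le Cdh^3 .
\end{equation}

\emph{Duality.}
Let $\mathcal F$ be the $\sigma$-algebra generated by $S=(S_1,\dots,S_N)$. All
$\mathcal F$-measurable functions are symmetric. Regarded as functionals of
$g\in L^p(\mathcal F)$, our measurements are represented by $m$ elements of
$L^q(\mathcal F)$. This also holds for $p=\infty$, because the $\varphi_i$ are
then step functions and $\mathcal F$ is finite. By \eqref{eq:D} and the
Hahn--Banach theorem, the span of these elements contains functions $Y_i$ with
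\[
\bigl\|\sE[D_i\mid\mathcal F]-Y_i\bigr\|_q\le C\varepsilon,\qquad 1\le i\le N .
\]
The vector $(Y_1,\dots,Y_N)$ takes values in a fixed subspace of $\mathbb R^N$
of dimension at most $m$. Let $\Pi$ be the orthogonal projection onto its
orthogonal complement, and put $\xi=\Pi S$. Then $\sum_iY_i\xi_i=0$ pointwise.
Since $\Pi_{ii}\ge0$ and $\operatorname{tr}\Pi\ge N/2$, \eqref{eq:D} gives
\begin{equation}\label{eq:trace}
\sum_i\langle\xi_i,D_i\rangle\ge Ndh^2/4 .
\end{equation}

\emph{Truncation.}
Each $\xi_i$ is a sum of $d$ independent copies of $\sum_l\Pi_{il}\varphi_l$.
This function has mean zero, modulus at most $3$ and variance at most $Ch$.
Put $\sigma=\max\{1,\sqrt{dh}\}$. Then $\|\xi_i\|_2^2\le Cdh$ and
$\|\xi_i\|_4\le C\sigma$. For a large absolute constant $C_1$, let $G$ be the
event $\max_i|\xi_i|\le C_1\sigma\log2N$. Bernstein's inequality gives
$\mathbb P(G^c)\le(2N)^{1-cC_1}$. By \eqref{eq:D2} and $dh\ge1/(8N)$,
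\[
|\langle\xi_i\mathbf 1_{G^c},D_i\rangle|\le C\sqrt{dh^3}\,\sigma\,\mathbb P(G^c)^{1/4}
\le Cdh^2\sqrt N\,\mathbb P(G^c)^{1/4}\le dh^2/8 .
\]
Combining this with \eqref{eq:trace}, we find
\[
\frac{Ndh^2}8\le\sum_i\bigl\langle\xi_i\mathbf 1_G,\ \sE[D_i\mid\mathcal F]-Y_i\bigr\rangle
\le C\varepsilon\sum_i\|\xi_i\mathbf 1_G\|_p
\le C\varepsilon N(\sigma\log2N)^{1-2/p}(dh)^{1/p}.
\]
Thus $\varepsilon(\log2N)^{1-2/p}$ is at least $cd^{1/2}h^{3/2}$ if $dh\ge1$,
and at least $cd^{1-1/p}h^{2-1/p}$ if $dh\le1$. Up to constants, these are the
two expressions in $\fR(m,d)$.
\end{proof}

\begin{proposition}\label{prop:exp}
We have $\varepsilon\ge ce^{-Cm}$.
\end{proposition}

\begin{proof}
Put $M=m+1$. If $d<100M$, then $\fR(m,d)\ge cm^{-9/4}$ and
Proposition~\ref{prop:alg} suffices. Otherwise let $L=\lfloor d/M\rfloor$ and
$\tau=\sqrt{M/d}\le1/10$. The odd function
\begin{equation}\label{eq:u1}
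u_1(t):=\langle s,\kappa_t\rangle=t-(1-u(t))\operatorname{sgn}t
\end{equation}
satisfies $u_1(\tau)\ge\tau/2$. For $0\le k<M$ choose $\lambda_k\ge0$ such that
$z_k=u(\tau)+\mathrm i\lambda_ku_1(\tau)$ has argument $\pi k/(ML)$. This angle
is at most $2\pi\tau^2$, so $\lambda_k\le C\tau$. Hence
$g_k=(1+\mathrm i\lambda_ks)^{\otimes d}$ satisfies $|g_k|\le e^{CM}$. Also
$|z_k|^d\ge u(\tau)^d\ge e^{-CM}$.

For $0\le l<M$, let $\vt^{(l)}$ have $lL$ coordinates equal to $\tau$ and the
others equal to $-\tau$. Then
\[
\langle g_k,K_{\vt^{(l)}}\rangle=z_k^{lL}\,\bar z_k^{\,d-lL}
=\bar z_k^{\,d}\,e^{2\pi\mathrm ikl/M}.
\]
Since $M>m$, there is a combination $g=\sum_kc_kg_k$ with $\max_k|c_k|=1$ whose
real and imaginary parts are annihilated by the measurements. We have
$|g|\le Me^{CM}$, while discrete Fourier inversion gives
$\max_l|\langle g,K_{\vt^{(l)}}\rangle|\ge e^{-CM}$. Normalizing the real or
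the imaginary part of $g$ proves the claim.
\end{proof}

Averaging the two lower bounds completes the proof of
Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:grad}}

For $d=1$, piecewise linear interpolation gives the result, so let $d\ge2$. By
Theorem~\ref{thm:main} with $\eta=1/2$, there are sets
$\mathcal P_M\subset[0,1]^{d-1}$ of at most $M$ points such that every element
of $\fB_{d-1}$ vanishing on $\mathcal P_M$ is bounded by $C_pM^{-1/q-1/2}$. For
$n\ge0$, put $M_l=\lceil2^{3(n-l)/4}\rceil$ and consider
\[
\bigcup_{l=1}^n\{i2^{-l}:0<i<2^l\}\times\mathcal P_{M_l}.
\]
This set has at most $C2^n$ points. Suppose that $f\in\fB_d$ vanishes on it.

Fix $x_1$, and let $f_l(x_2,\dots,x_d)$ be the difference quotient of $f$ in
the first variable over the dyadic interval of length $2^{-l}$ containing
$x_1$. Then $f_0=0$. Two averages or values of $\partial_1f$ on an interval $I$
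differ by at most $|I|^{1/q}\|\partial_1^2f\|_{L^p(I)}$. Applying this to
$\partial_2^2\cdots\partial_d^2f$ shows that
\[
f_l-f_{l-1}\in C2^{-l/q}\fB_{d-1},\qquad
\partial_1f(x_1,\cdot)-f_n\in C2^{-n/q}\fB_{d-1}.
\]
The first function vanishes on $\mathcal P_{M_l}$. Since
$\frac34(\frac1q+\frac12)\ge\frac1q+\frac18$,
\[
\|\partial_1f\|_{L^\infty}\le C2^{-n/q}+C_p\sum_{l=1}^n2^{-l/q}2^{-(n-l)(1/q+1/8)}
\le C_p2^{-n/q}.
\]
Symmetry gives the same bound for the other derivatives. Apply it to
$(f-\tilde f)/2$, with the largest $n$ for which the set has at most $m$
points. \qed

\section{Proof of Theorem~\ref{thm:diag}}\label{sec:p2}

Let $\bar t$ be the mean of the $t_j$, let $\bar{\vt}=(\bar t,\dots,\bar t)$,
and put $U=\prod_ju(t_j)/u(\bar t)^d$. Concavity of $u$ gives $0\le U\le1$. The
error in the theorem is $|\langle g,\Delta_{\vt}\rangle|$, where
\[
\Delta_{\vt}=K_{\vt}-UK_{\bar{\vt}}
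=\Phi_{\vt}(1)-U\Phi_{\bar{\vt}}(1)+\bigl(Q(\vt)-Q(\bar{\vt})\bigr)\prod_ju(t_j),
\qquad Q(\vt)=\bigodot_j(1+t_js).
\]
By Proposition~\ref{prop:analytic} with $a=2$, the first two terms have $L^2$
norm at most $Cd^{-1/4}$.

For the last term, write $Q(\vt)=\sum_ke_k(\vt)s_k$. Here $e_k$ is the
elementary symmetric polynomial, and $s_k$ is the $\odot$-product of $k$ copies
of $s$ and $d-k$ copies of $1$. The $s_k$ are orthogonal, with
$\|s_k\|_2^2=\binom dk^{-1}$. Let $j\ne l$, and let $\vt'$ be $\vt$ with these
two coordinates removed. Cauchy--Schwarz gives
$e_k(\vt')^2\le\binom{d-2}k|\vt|^{2k}/k!$, so
\begin{equation}\label{eq:Q}
\|\partial_j\partial_lQ(\vt)\|_2^2=\sum_k\frac{e_k(\vt')^2}{\binom d{k+2}}
\le\sum_k\frac{(k+1)(k+2)}{d(d-1)}\frac{|\vt|^{2k}}{k!}
\le\frac C{d^2}(1+|\vt|^2)^2e^{|\vt|^2}.
\end{equation}
As $Q$ is symmetric and affine in each variable,
$\partial_jQ-\partial_lQ=(t_l-t_j)\partial_j\partial_lQ$. Along the segment
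$\vt(\lambda)=\bar{\vt}+\lambda(\vt-\bar{\vt})$, $0\le\lambda\le1$, we therefore
have
\[
\frac{d}{d\lambda}Q(\vt(\lambda))
=\frac1d\sum_{j<l}(t_j-t_l)(\partial_jQ-\partial_lQ)(\vt(\lambda))
=-\frac\lambda d\sum_{j<l}(t_j-t_l)^2\,\partial_j\partial_lQ(\vt(\lambda)).
\]
Now $|\vt(\lambda)|\le|\vt|$, $\frac1d\sum_{j<l}(t_j-t_l)^2\le|\vt|^2$ and
$\prod_ju(t_j)\le e^{-|\vt|^2}$. By \eqref{eq:Q}, the last term of
$\Delta_{\vt}$ has norm at most $Cd^{-1}(1+|\vt|^2)^2e^{-|\vt|^2/2}\le C/d$.
Hence $\|\Delta_{\vt}\|_2\le Cd^{-1/4}$, which proves the upper bound.

For the lower bound, define $S_1$ as in the proof of
Proposition~\ref{prop:alg}, with $N=1$ and $h=1/(8\sqrt d)$. Then
$\|S_1\|_4\le Cd^{1/4}$. Let $\vt$ have $\lfloor d/2\rfloor$ coordinates $h$,
equally many coordinates $-h$, and one zero if $d$ is odd. Then $\bar t=0$, and
\eqref{eq:S} and H\"older's inequality give
\[
c\le\langle S_1,\Delta_{\vt}\rangle
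\le\|S_1\|_4\|\Delta_{\vt}\|_2^{1/2}\|\Delta_{\vt}\|_1^{1/2}
\le Cd^{1/8}\|\Delta_{\vt}\|_1^{1/2}.
\]
So the symmetric function $g=\operatorname{sgn}\Delta_{\vt}$ produces an error
of at least $cd^{-1/4}$. \qed

\section{Proof of Theorem~\ref{thm:nn}}\label{sec:p3}

We implement \eqref{eq:approx}, with $a$ chosen as in Section~\ref{sec:p1}. The
numbers $\langle g,E_\mu\rangle$ enter only the output layer. Since
$x^2=\sigma_2(x)+\sigma_2(-x)$ and $4xy=(x+y)^2-(x-y)^2$, products and the
identity map are exact blocks of fixed size. We may also use ReLU units
temporarily. As in \cite{LMXY}, each can be replaced at the end by
$(\sigma_2(x)-\sigma_2(x-\epsilon))/(2\epsilon)$, and the output converges
uniformly as $\epsilon\downarrow0$.

\emph{The function $u$.}
Let $\epsilon_1=(2dm)^{-3}$. On $[2^{-i-1},2^{-i+1}]$, the Taylor series of
$w^{q+1}$ about the midpoint converges geometrically, uniformly in $i\ge0$.
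For $0\le i\le C\log(1/\epsilon_1)$, take its partial sum of degree
$\mathcal O(\log(1/\epsilon_1))$ and multiply it by the hat function at
$2^{-i}$ with this support. The sum over $i$ approximates $w^{q+1}$ on $[0,1]$
within $\epsilon_1$. By \eqref{eq:u} and Horner's scheme, we obtain $\tilde u$
with $|\tilde u-u|\le\epsilon_1$, using depth $\mathcal O(\log(2dm))$ and
$\mathcal O(\log^2(2dm))$ parameters.

Replace the constant term $u(t)$ of $\kappa_t(z)$ and the factor $u(t)$ of
$\kappa^\circ_t(z)$ by $\tilde u(t)$. For $|z|\le R$, each changes by at most
$3\epsilon_1$ in $L^a$. They had norm at most one, so the $d$-fold products
change by at most $Cd\epsilon_1$. By Cauchy's estimate, \eqref{eq:Ktilde}
changes by at most $Cd\epsilon_1\le C\fR(m,d)$.

\emph{The univariate coefficients.}
The coefficients of $P_t$ of degree at most $k$ are linear combinations of
$\tilde u(t)$, $t$ and the $\phi_{n,\zeta}(t)$ with $\zeta\in Z_n$ and
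$n\le\max\{n_0,k/40\}$. By \eqref{eq:Z} there are at most $C_\eta m$ such hats.
Each uses a bounded number of ReLU units and enters at most six coefficients.
Over all coordinates, this stage and the preceding one cost at most
$C_\eta d(m+\log^2d)$ parameters.

\emph{The products.}
We compute the two products in \eqref{eq:expand} along a binary tree, adding
factors $1$ until the number of leaves is a power of two. After each
multiplication we store the coefficients in identity blocks. The first product
is truncated at degree $k$. By Lemma~\ref{lem:count}, each node then needs at
most $m$ scalar multiplications. The second product is truncated at degree
$\max\{k,k'\}\le m$. A node of height $l$ then needs
$\mathcal O(\min\{2^l,m\}^2)$ multiplications, and
$\sum_ld2^{-l}\min\{2^l,m\}^2\le Cdm$. This stage has $\mathcal O(dm)$
parameters and depth $\mathcal O(\log2d)$.

The same univariate network is applied to every coordinate, and the polynomial
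products are exact. The output is therefore permutation-invariant. \qed

\appendix

\section{Proof of Lemma~\ref{lem:contr}}\label{app:ineq}

We first show that, for complex numbers $x,v$,
\begin{equation}\label{eq:pointwise}
|1+x+v|^a\le1+a\operatorname{Re}(x+v)+\Bigl(\frac a2+\frac1{40}\Bigr)|x|^2+C_0|v|^a .
\end{equation}
If $|v|>\max\{1,|x|/200\}$, then $|1+x+v|^a+a|x+v|\le C|v|^a$, which is enough.
Otherwise $|v|^2\le|v|^a+|x|^2/40000$, and hence
\[
|x+v|^2\le\tfrac{81}{80}|x|^2+81|v|^2\le\tfrac{41}{40}|x|^2+81|v|^a .
\]
Concavity of $y\mapsto y^{a/2}$ gives
$|1+x+v|^a\le1+a\operatorname{Re}(x+v)+\frac a2|x+v|^2$, and
\eqref{eq:pointwise} follows.

Now take $x=u(t)-1+b$. The assumption on $b$ and \eqref{eq:basic} imply
\[
2\operatorname{Re}\sE x+\sE|x|^2=u(t)^2+\|b\|_2^2-1\le-t^2/2,\qquad
\sE|x|^2\le2(1-u(t))\le3t^2 .
\]
Integrating \eqref{eq:pointwise} gives the bound
$1-at^2/4+3t^2/40+C_0\|v\|_a^a$, which proves the lemma. \qed

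\section{Proof of the claims in Remark~\ref{rem:neg}}\label{app:neg}

\emph{No symmetry.}
Let $p=2$. For $I\subset\{1,\dots,d\}$ with $|I|=k$, the functions
$g_I=\prod_{j\in I}s(y_j)$ are orthonormal. Let $f$ correspond to
$\sum_Ic_Ig_I$ under the tensor product of \eqref{eq:green}. By \eqref{eq:u1},
$u_1(0)=0$ and $u_1(1/2)=3/16$. So $f$ takes the value $(3/16)^kc_I$ at
$\vt=\frac12\mathbf 1_I$. The coefficient vectors annihilated by at most
$\frac12\binom dk$ functionals form a subspace whose orthogonal projection has
a diagonal entry of at least $1/2$. This subspace therefore contains a unit
vector with some $|c_I|\ge2^{-1/2}$.

\emph{The dyadic grid.}
Let $p=\infty$, $d\ge4$ and $f=\prod_j(1-t_j^2)\in\fB_d$; for smaller $d$ the
claim is vacuous. Evaluate $f$ at the point with all $t_j=\tau:=d^{-1/2}$,
where $f\ge1/4$. All terms of the hierarchical hat expansion of $f$ are
nonnegative. In each variable, the first level contributes $1-\tau$, so the
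higher levels contribute the fraction $\tau/(1+\tau)$ of the total $1-\tau^2$.

The interpolant of level $n$ in \cite{LMXY} uses only multi-levels
$\boldsymbol l$ with $|\boldsymbol l|_1\le n+d-1$. These have at most $n-1$
entries above one. Its value is thus at most $f\cdot\mathbb P(V\le n-1)$, where
$V$ is binomial with parameters $d$ and $\tau/(1+\tau)$. We have
$\sE V\ge\sqrt d/2$, and a binomial median is at least the integer part of the
mean. So for $n\le\sqrt d/2$ this probability is at most $1/2$.

It follows that the error is at least $f/2$. To reach the constant $1/4$,
repeat the argument with $\tau=\frac34d^{-1/2}$. Then
$f=(1-\frac9{16d})^d\ge(1-\frac9{64})^4>\frac12$, and still
$\sE V\ge\frac34\cdot\frac8{11}\sqrt d>\sqrt d/2$. Hence an error below $1/4$
requires $n>\sqrt d/2$. The multi-level $(1,\dots,1,n)$ alone then contributes
$2^{n-1}\ge2^{\sqrt d/2-1}$ symmetric basis functions. \qed

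\end{document}
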